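\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17cm,23cm},centering]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\essacc}{ess\,acc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Gradient descent can climb a Cantor set of critical points:\\ examples with a sharp step size threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the gradient method with vanishing step sizes can have noncritical limit points and nonconvergent values on a $C^1$ function whose critical set is totally disconnected. Hence the weak Sard condition, that is, constancy on the components of the critical set, does not imply the convergence properties that have been attributed to it.

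The function need not be tailored to the step sizes or to the initial point. For each $0<\alpha<1$ we construct a single coercive $C^{1,\alpha}$ function on $\R^5$, critical only on a Cantor set and at one other point, with the following dichotomy. If $\sum_i\eps_i^{(1+\alpha)/(1-\alpha)}$ is finite, every gradient sequence converges. If it is infinite, and the steps decrease regularly and avoid a fixed countable set, then from almost every initial point the sequence circles forever along one fixed Jordan curve, and its values do not converge. The exponent and the dimension $1+\alpha$ of the Cantor set are both optimal.
\end{abstract}

\section{Introduction}

R\'ios-Zertuche \cite{RZ} gave two examples that delimit the theory of the subgradient method developed by Bolte, Pauwels, and R\'ios-Zertuche \cite{BPR}. In the second one, a subgradient sequence repeatedly climbs a fractal arc of critical points and slides back down along an arc of regular points. As in Whitney's example \cite{Wh}, the objective function is not constant on the critical arc, and both papers treat this feature as the obstruction to convergence in value. We ask whether the arc is needed. It turns out that a Cantor set is enough, and we determine how large the set and the steps must be for the method to climb it.

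All our objective functions are of class $C^1$. They are therefore locally Lipschitz and path-differentiable, and the subgradient method of \cite{BPR,RZ} takes the following form.

\begin{defn}[Gradient sequences]
A sequence of \emph{step sizes} is a sequence $\eps_i>0$ with $\eps_i\to0$ and $\sum_i\eps_i=+\infty$. It is \emph{regular} if it is nonincreasing and $\eps_{i+1}/\eps_i\to1$. A \emph{gradient sequence} of $f\in C^1(\R^n)$ is a sequence satisfying $x_{i+1}=x_i-\eps_i\nabla f(x_i)$ for $i\geq0$.
\end{defn}

\begin{defn}[Weak Sard condition \cite{RZ}]
The function $f$ satisfies the \emph{weak Sard condition} if it takes only one value on each connected component of $\crit f=\{x:\nabla f(x)=0\}$.
\end{defn}

The \emph{accumulation set} $\acc\{x_i\}_i$ consists of the limits of subsequences. The \emph{essential accumulation set} $\essacc\{x_i\}_i$ consists of the points all of whose neighborhoods $O$ satisfy
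\[\limsup_{N\to+\infty}\ \sum_{i\leq N,\,x_i\in O}\eps_i\Big/\sum_{i\leq N}\eps_i>0.\]
We say that $f$ is $C^{1,\alpha}$ if $\nabla f$ is locally $\alpha$-H\"older. Throughout the paper,
\[0<\alpha<1\qquad\text{and}\qquad p=\frac{1+\alpha}{1-\alpha}.\]

\paragraph{Summary of the results.}
We answer four questions.

\begin{enumerate}[label=Q\arabic*.,ref=Q\arabic*]
\item \emph{Can the values fail to converge when the critical set is totally disconnected?}

Yes, in the plane and for any step sizes. In Section \ref{sec:plane} we prove the following.

\begin{thm}\label{thm:plane}
For every sequence of step sizes there are a coercive function $f\in C^1(\R^2)$ with totally disconnected critical set, and a bounded gradient sequence of $f$ whose accumulation set is a Jordan curve on which $f$ is not constant.
\end{thm}

\item \emph{Does the weak Sard condition force limit points to be critical?}

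No. The function in Theorem \ref{thm:plane} satisfies the condition trivially, and its critical set cannot contain a Jordan curve. This contradicts \cite[Theorem 7(iv),(v)]{BPR}, which asserts criticality of the limit points and convergence of the values under the weak Sard condition. (We refer to the arXiv version, as \cite{RZ} does.) Near a noncritical limit point the velocity is almost a nonzero constant, so there is no slowdown or oscillation compensation there either. Since $\essacc\{x_i\}_i\subseteq\crit f$ \cite[Theorem 6(iii)]{BPR}, we also get $\essacc\{x_i\}_i\neq\acc\{x_i\}_i$, a case left open in \cite[Q4]{RZ}.

Criticality and convergence in value do hold when $f(\crit f)$ has empty interior \cite{BHS,DDKL}, a condition that is also sometimes called weak Sard. The applications to definable functions are thus unaffected.

\item \emph{Must the function be built around one chosen sequence?}

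The examples of \cite{RZ} and Theorem \ref{thm:plane} are built that way. Our main result, proved in Section \ref{sec:five}, shows that the pathology can instead be the typical behavior on a fixed function.

\begin{thm}\label{thm:main}
For each $0<\alpha<1$ there are a coercive $C^{1,\alpha}$ function $f\colon\R^5\to\R$ and a Jordan curve $\Gamma\subset\R^5$ with the following properties.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{m:crit} The critical set of $f$ consists of one point and a Cantor set $K\subset\Gamma$ with $\mathcal H^{1+\alpha}(K)<+\infty$. The function $f$ attains its global minimum on $\Gamma$ and is not constant there. All gradient sequences are bounded.
\item\label{m:conv} If $\sum_i\eps_i^p<+\infty$, every gradient sequence converges to a critical point.
\item\label{m:div} If $\sum_i\eps_i^p=+\infty$ and the step sizes are regular, every gradient sequence that avoids a fixed union $\mathcal N$ of four proper linear subspaces has accumulation set $\Gamma$.
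\item\label{m:ae} There is a countable set $\mathcal E\subset\R_{>0}$ such that, if no $\eps_i$ belongs to $\mathcal E$, then the gradient sequence avoids $\mathcal N$ for almost every initial point. One can choose $f$ so that $\mathcal E$ misses any prescribed countable set.
\end{enumerate}
\end{thm}

For instance, one function serves all the schedules $\eps_i=c(i+1)^{-a}$ with rational $c>0$ and $0<a\leq1$. The method converges from every initial point if $a>1/p$. If $a\leq1/p$, then from almost every initial point the limit values fill the nondegenerate interval $f(\Gamma)$. For $\alpha<1/3$ the failure includes square-summable steps. We do not know whether the dimension $5$ can be lowered, or whether $\mathcal E$ can be taken empty.

\item \emph{Could a $C^{1,\alpha}$ function fail with smaller steps, or on a smaller critical set?}

No. The next statement combines a standard descent estimate (see \cite{DGN}) with a standard version of Sard's theorem (see \cite{No}). Theorem \ref{thm:main} shows that both of its hypotheses are sharp.

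\begin{prop}\label{prop:sharp}
Let $\{x_i\}_i$ be a bounded gradient sequence of a $C^{1,\alpha}$ function $f$ on $\R^n$. If $\sum_i\eps_i^p<+\infty$, or if $\mathcal H^{1+\alpha}(\crit f)=0$, then $\{f(x_i)\}_i$ converges and $\acc\{x_i\}_i\subseteq\crit f$.
\end{prop}
\end{enumerate}

Besides \cite{RZ}, the closest earlier examples are those of Daniilidis and Drusvyatskiy \cite{DD}, whose functions are Lipschitz but not path-differentiable. In continuous time, Hurley \cite{Hu} related the failure of Sard's theorem to chain recurrence, and Pageault \cite{Pa} constructed chain recurrent flows with a $C^1$ Lyapunov function whose critical set is an arc. Two ingredients of Section \ref{sec:five} also have precedents. Cycles of the iteration rescaled by the step size are used by Li \cite{Li} and by Li and Hu \cite{LH} to obtain convergence to nonminimizing critical points. The drift produced by commutators of alternating vector fields is classical in control theory; see for example \cite{DSEJ}.

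\paragraph{Notation.}
We write $\mathcal H^d$ for Hausdorff measure, $D^q$ for the derivative of order $q$, and $a^+=\max(a,0)$. We write $A\lesssim B$ if $A\leq CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

We will use the following criterion. Let $A$ be a closed set, and let $\varphi$ be $C^2$ off $A$ and differentiable with zero gradient at the points of $A$. Then $\varphi$ is $C^{1,\alpha}$ provided that
\begin{equation}\label{eq:holder}
\|D^q\varphi\|\lesssim\dist(\cdot,A)^{1+\alpha-q},\qquad q=1,2.
\end{equation}
To compare the gradients at $x$ and $y$, use $q=2$ if $2\|x-y\|\leq\dist(x,A)$, and $q=1$ otherwise.

\section{Example in the plane}\label{sec:plane}

Both examples are built on an auxiliary function $h$ whose graph has a closed valley $\Gamma$. As one goes around $\Gamma$, the function decreases everywhere except on a Cantor set $K$, where it recovers all the height it has lost. Progress along the valley, seen at a scale $\ell_k$, will be measured by a multivalued function $P_k$.

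\subsection{The auxiliary function}

Let $\Omega=\{x\in\R^2:e^{-2}<\|x\|<e^2\}$, and let $\vartheta$ be the polar angle. A smooth function $P$ on the universal cover of $\Omega$ is \emph{angular} if $P-2\vartheta$ descends to a bounded function on $\Omega$. Its derivatives then descend to $\Omega$, and so do $\cos(nP)$ and $\sin(nP)$ for $n\in\Z$. To evaluate angular functions along a sequence, we lift the polygonal path joining its points.

\begin{lem}\label{lem:h}
There are a Jordan curve $\Gamma\subset\Omega$, a Cantor set $K\subset\Gamma$ with $\mathcal H^{1+\alpha}(K)<+\infty$, a $C^{1,\alpha}$ function $h\colon\R^2\to\R$, angular functions $P_0,P_1,\dots$, and constants $0<\theta<1$ and $R>0$, such that the following hold with $\ell_k=\theta^k$, uniformly in $k$.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{h:basic} The function $h$ is $C^\infty$ off $K$, and $\crit h=K\cup\{0\}$. It is negative and nonconstant on $\Gamma$, and $h>1$ off $\Omega$. Up to additive constants, $h$ equals $-\|x\|^2$ near $0$ and $\|x\|^2$ near infinity.
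\item\label{h:U} There is a $C^1$ function $U\geq0$ on $\Omega$ with zero set $\Gamma$ such that $\nabla U\cdot\nabla h>0$ on $\Omega\setminus\Gamma$.
\item\label{h:P} On $\Omega$, $\|\nabla P_k\|\gtrsim\ell_k^\alpha$ and $\|D^qP_k\|\lesssim\ell_k^{1+\alpha-q}$ for $q=2,3,4$.
\item\label{h:cone} On $\Omega$, $\|\nabla h+\nabla P_k\|\leq\frac12\|\nabla P_k\|+R\ell_k^\alpha$.
\item\label{h:next} On $\Omega$, $\nabla P_k\cdot\nabla P_{k+1}\geq0$ and $|P_{k+1}-P_k|\lesssim\ell_k^\alpha$.
\end{enumerate}
\end{lem}

The proof is deferred to Appendix \ref{sec:app}. Note that $\{h\leq1\}$ is a compact subset of $\Omega$. With $\mathbf t_k=\nabla P_k/\|\nabla P_k\|$, items \ref{h:P} and \ref{h:cone} give
\begin{equation}\label{eq:cone}
\|\nabla h\|\lesssim\|\nabla P_k\|\qquad\text{and}\qquad-\nabla h\cdot\mathbf t_k\geq\tfrac12\|\nabla P_k\|-R\ell_k^\alpha.
\end{equation}

\begin{lem}\label{lem:around}
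Let $\{\eps_i\}_i$ be step sizes. Suppose that $h(x_i)\leq1$ for large $i$ and that $x_{i+1}=x_i-\eps_i(\nabla h(x_i)+o(1))$. Suppose also that, for some indices $i_1<i_2<\cdots$ and $k_1\leq k_2\leq\cdots$,
\[\sum_n\big[P_{k_n}(x_{i_{n+1}})-P_{k_n}(x_{i_n})\big]=+\infty.\]
Then $\acc\{x_i\}_i=\Gamma$.
\end{lem}

\begin{proof}
Let $\delta>0$. By Lemma \ref{lem:h}\ref{h:U} and compactness, there is $c>0$ such that, for large $i$, we have $U(x_{i+1})\leq U(x_i)-c\eps_i$ if $U(x_i)\geq\delta$, and $U(x_{i+1})\leq2\delta$ otherwise. Hence $U(x_i)\to0$ and $\acc\{x_i\}_i\subseteq\Gamma$.

Since $\sum_k\sup|P_{k+1}-P_k|<+\infty$, the $n$th partial sum of the series differs from $2\vartheta(x_{i_{n+1}})$ by a bounded amount. So $\vartheta(x_i)$ is unbounded. If $\acc\{x_i\}_i$ were contained in a proper subarc of $\Gamma$, then $\vartheta$ would have a continuous branch near that arc, and $\vartheta(x_i)$ would be bounded.
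\end{proof}

\subsection{Construction and main properties}

As in \cite{RZ}, we first choose the sequence and then correct the function near its points.

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Fix any $\alpha$. Let $k(i)$ be nondecreasing and tend to infinity so slowly that
\[\eps_i\ell_{k(i)}^{\alpha-1}\to0\qquad\text{and}\qquad\sum_i\eps_i\ell_{k(i)}^{2\alpha}=+\infty.\]
Take $i_0$ large and $x_{i_0}\in\{h<0\}\setminus\Gamma$. For $i\geq i_0$ and $k=k(i)$, put $x_{i+1}=x_i-\eps_iv_i$, where $v_i$ satisfies
\[\big\|v_i-\nabla h(x_i)+2R\ell_k^\alpha\,\mathbf t_k(x_i)\big\|\leq R\ell_k^\alpha\]
and is chosen so that $x_{i+1}$ is neither on $\Gamma$ nor one of the earlier points. If $i_0$ is large, steps that start in $\{0\leq h\leq1\}$ decrease $h$, and steps that start in $\{h<0\}$ end in $\{h\leq1\}$. So the sequence is well defined and remains in $\{h\leq1\}$.

By \eqref{eq:cone}, $-v_i\cdot\nabla P_k(x_i)\geq\frac12\|\nabla P_k(x_i)\|^2$ and $\|v_i\|\lesssim\|\nabla P_k(x_i)\|$. Taylor's formula and Lemma \ref{lem:h}\ref{h:P} give, for large $i$,
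\[P_k(x_{i+1})-P_k(x_i)\geq\big(\tfrac12-C\eps_i\ell_k^{\alpha-1}\big)\eps_i\|\nabla P_k(x_i)\|^2\gtrsim\eps_i\ell_k^{2\alpha}.\]
Thus $\acc\{x_i\}_i=\Gamma$ by Lemma \ref{lem:around}. For $i<i_0$, choose further distinct points $x_i\notin\Gamma\cup\{0\}$, and put $v_i=(x_i-x_{i+1})/\eps_i$. All the $v_i$ are nonzero.

Each $x_i$ is isolated, so we can center at these points pairwise disjoint closed discs $B_i$ that miss $\Gamma\cup\{0\}$ and have radii $r_i\to0$. Let $\psi$ be smooth, equal to $1$ near $0$, and supported in the open unit disc. Set
\[\varphi_i(x)=\psi\Big(\frac{x-x_i}{r_i}\Big)\,(v_i-\nabla h(x_i))\cdot(x-x_i).\]
Then $\|\varphi_i\|_{C^1}\to0$ and $\nabla(h+\varphi_i)(x_i)=v_i$.

The critical points of $h+\varphi_i$ in $B_i$ form a compact set that misses the center and the boundary. Let $\chi_i$ be a smooth cutoff equal to $1$ near this set and supported in the punctured open disc. Add to $\varphi_i$ the function $-\chi_i(x)\,w_i\cdot x$, where $w_i$ is a regular value of the smooth map $\nabla(h+\varphi_i)|_{B_i}$. For small $w_i$ the two properties of $\varphi_i$ persist, and the critical points in $B_i$ become nondegenerate, hence finite in number.

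The supports are disjoint, so $f=h+\sum_i\varphi_i$ is $C^1$. It agrees with $h$ to first order off the discs, and $\{x_i\}_i$ is a gradient sequence of $f$. The set $\crit f$ consists of $K$ and isolated points, so it is totally disconnected.
\end{proof}

\section{Example in dimension five}\label{sec:five}

We now prove Theorem \ref{thm:main}. Points of $\R^5$ are written $(x,z)$, with $x\in\R^2$ and $z=(\xi_1,\xi_2,\xi_3)$. We identify $\Gamma$ and $K$ with their copies in $\{z=0\}$, and we put
\[\mathcal N=\{x=0\}\cup\{\xi_1\xi_2\xi_3=0\}.\]

\paragraph{Outline.}
The push along $\mathbf t_k$ that we inserted by hand in Section \ref{sec:plane} must now be generated by the function. In a well $|\xi|^{1+\alpha}$, steps of size $\eps$ sustain an oscillation of amplitude comparable to $\eps^{1/(1-\alpha)}$. We couple three such wells so that the signs of the $\xi_j$ count modulo $8$ (Lemma \ref{lem:clock}). The point $z$ then records both the step size and a phase. We use the step size to select a scale $\ell_k\asymp\eps^{1/(1-\alpha)}$, and the phase to drive a traveling wave in $x$. Over eight steps the first-order effects of the wave cancel, while the second-order ones supply the push, and $P_k$ gains at least a multiple of $\ell_k^{1+\alpha}\asymp\eps^p$ (Lemma \ref{lem:drift}).

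There are two parameters: a small $\eta$, fixed after Lemma \ref{lem:scalar}, and then a large $M$. Implied constants may depend on $\alpha$ and $\eta$, but not on $M$, $k$, or the sequence.

\subsection{Construction and main properties}

\paragraph{The counter.}
Let $\psi$ be a smooth probability density with mean $1$ and support in $[\frac12,2]$. For $a,b\geq0$ put
\[m(a,b)=\int\min(sa,b)\,\psi(s)\,ds.\]
This function is homogeneous of degree one and smooth for $a,b>0$, with both partial derivatives in $[0,1]$. It lies between $\frac12\min(a,b)$ and $\min(a,b)$, and it equals $\min(a,b)$ when one argument is at least twice the other. Define
\[m_1=|\xi_1|,\qquad m_2=m(\xi_1^+,|\xi_2|),\qquad m_3=m\big(m(\xi_1^+,\xi_2^+),|\xi_3|\big),\]
and, with $\eta_j=\eta^{j-1}$,
\[\Psi(z)=\frac12\|z\|^2+\frac2{1+\alpha}\sum_{j=1}^3\eta_j^{1-\alpha}m_j(z)^{1+\alpha}.\]
Off the coordinate planes,
\begin{equation}\label{eq:dPsi}
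\partial_{\xi_j}\Psi=\xi_j+2\kappa_j\,\eta_j^{1-\alpha}|\xi_j|^\alpha\sgn\xi_j,\qquad
\kappa_j=\sum_{l\geq j}\Big(\frac{\eta_l}{\eta_j}\Big)^{1-\alpha}\Big(\frac{m_l}{|\xi_j|}\Big)^\alpha\frac{\partial m_l}{\partial|\xi_j|}\in[0,3].
\end{equation}
Call the index $j$ \emph{active} at $z$ if $\xi_l>0$ for all $l<j$; thus $1$ is always active. The properties of $m$ give
\begin{equation}\label{eq:kappa}
\begin{aligned}
&\kappa_j=0&&\text{if $j$ is not active},\\
&1\leq\kappa_j\leq1+2\eta^{1-\alpha}&&\text{if $j$ is active and $4|\xi_j|\leq|\xi_l|$ for all $l<j$},\\
&\kappa_1=1&&\text{if }16|\xi_3|\leq4|\xi_2|\leq|\xi_1|.
\end{aligned}
\end{equation}
The \emph{phase} of $z$ is $d(z)=\sum_{j:\,\xi_j>0}2^{j-1}\in\{0,\dots,7\}$.

\paragraph{The wave.}
Let $\omega\colon\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac23,\frac23]$, and compactly supported in $(-1,1)$. On $\Omega$ define
\[a_k=\omega\Big(\frac{\|\nabla P_k\|}{6R\ell_k^\alpha}\Big),\qquad
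\phi_k=\big\lceil M\ell_k^{-1-\alpha}\big\rceil P_k,\qquad
W_{k,d}=M^{-3}\ell_k^{1+\alpha}a_k\cos\Big(\phi_k-\frac{\pi d}2\Big).\]
Since $\|\nabla h\|$ is bounded below on $\Omega\cap\{h\geq0\}$, \eqref{eq:cone} shows that $a_k$ is supported in $\{h<0\}$ for all $k$ beyond some $k_0$. For these $k$ we extend $W_{k,d}$ by zero to $\R^2$. On the support of $a_k$, Lemma \ref{lem:h}\ref{h:P} gives
\begin{equation}\label{eq:phi}
\|\nabla\phi_k\|\asymp M\ell_k^{-1},\qquad\|D^q\phi_k\|\lesssim M\ell_k^{-q},\qquad\|D^qa_k\|\lesssim\ell_k^{-q}\qquad(1\leq q\leq3).
\end{equation}
Consequently
\begin{equation}\label{eq:W}
\|D^qW_{k,d}\|\lesssim M^{q-3}\ell_k^{1+\alpha-q}\qquad(0\leq q\leq3).
\end{equation}

\paragraph{Construction of $f$.}
The functions
\[\chi_k(z)=\omega\big(\log_\theta|\xi_1|-k\big)\prod_{j=2,3}\omega\Big(\log\frac{|\xi_j|}{\eta_j|\xi_1|}\Big)\]
extend by zero to smooth functions on $\R^3$. On the support of $\chi_k$ all the $|\xi_j|$ are comparable to $\ell_k$, and $\|D^q\chi_k\|\lesssim\ell_k^{-q}$. Let
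\[H(x,z)=\sum_k\chi_k(z)\,W_{k,d(z)}(x),\]
where the sum runs over the even $k>k_0$ if $d(z)\leq3$, and over the odd $k>k_0$ if $d(z)\geq4$. At each point at most one term is nonzero. Finally, put
\[f(x,z)=\mu h(x)+\Psi(z)+H(x,z),\qquad\mu=M^{-7/2}.\]
By \eqref{eq:W}, formula \eqref{eq:dPsi} holds for $\partial_{\xi_j}f$ with $\kappa_j$ replaced by a coefficient $\tilde\kappa_j$ such that
\begin{equation}\label{eq:tilde}
\tilde\kappa_j=\kappa_j+O(M^{-3}),\qquad\text{and}\qquad\tilde\kappa_j=\kappa_j\quad\text{unless}\quad e^{-1}<\frac{|\xi_j|}{\eta_j|\xi_1|}<e.
\end{equation}

\begin{prop}\label{prop:f}
For large $M$ the following hold.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{f:reg} The function $f$ is $C^{1,\alpha}$, and it is $C^\infty$ on an open set of full measure.
\item\label{f:crit} $\crit f=K\cup\{0\}$.
\item\label{f:bdd} The function $f$ is coercive, and all its gradient sequences are bounded.
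\item\label{f:trap} If a gradient sequence $\{(x_i,z_i)\}_i$ avoids $\mathcal N$, then $h(x_i)\leq1$ for large $i$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $m_j$ is comparable to the distance to its zero set, and off that set $\|Dm_j\|\lesssim1$ and $\|D^2m_j\|\lesssim1/m_j$. So criterion \eqref{eq:holder} applies to $m_j^{1+\alpha}$. It also applies to $H$, which is smooth for $z\neq0$ and satisfies $\|D^qH\|\lesssim\|z\|^{1+\alpha-q}$ for $q=0,1,2$. Moreover $f$ is smooth wherever $x\notin K$ and $\xi_1\xi_2\xi_3\neq0$. This proves item \ref{f:reg}.

For large $M$ we have $\tilde\kappa_1\geq0$. By continuity, $\xi_1\partial_{\xi_1}f\geq\xi_1^2$ and $\xi_j\partial_{\xi_j}\Psi\geq\xi_j^2$ everywhere. At a critical point we therefore have $\xi_1=0$, hence $\nabla H=0$, and hence $z=0$. Since $\nabla f(x,0)=(\mu\nabla h(x),0)$, item \ref{f:crit} follows.

For $w=(x,z)$ we have $\nabla f(w)=(2\mu x,z)+O(1+\|w\|^\alpha)$. So $f$ is coercive, and outside a fixed ball every sufficiently small step decreases $\|w\|$. This gives item \ref{f:bdd}.

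If $h(x_i)\geq0$, then $x_{i+1}=x_i-\mu\eps_i\nabla h(x_i)$. As $h$ is smooth near $\{h\geq0\}$, for large $i$ this implies
\[h(x_{i+1})\leq h(x_i)-\tfrac12\mu\eps_i\|\nabla h(x_i)\|^2.\]
Since $\|x_{i+1}-x_i\|\to0$, item \ref{f:trap} will follow if $h(x_i)<0$ infinitely often. Otherwise $h(x_i)$ is eventually nonincreasing and $\sum_i\eps_i\|\nabla h(x_i)\|^2<+\infty$. A subsequence of $\{x_i\}_i$ then tends to $0$, and $h(x_i)\geq h(0)$ for large $i$. This is impossible, because $x_i\neq0$ and $0$ is a strict local maximum of $h$.
\end{proof}

\subsection{Analysis of the example}

We start with a single well. Put $Z=8^{1/(1-\alpha)}$.

\begin{lem}\label{lem:scalar}
There are $\delta_0,C_0>0$, depending only on $\alpha$, with the following property. Let $0<\delta\leq\delta_0$, and let $\zeta_n>0$ satisfy $\zeta_0\leq2Z$ and, whenever $\zeta_n\leq2Z$,
\[\zeta_{n+1}=b_n|\zeta_n-2c_n\zeta_n^\alpha|\qquad\text{with}\qquad|b_n-1|\leq\delta,\quad|c_n-1|\leq\delta.\]
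Then $\limsup_n|\zeta_n-1|\leq C_0\delta$.
\end{lem}

\begin{proof}
Let $T(\zeta)=|\zeta-2\zeta^\alpha|$ and $\zeta_*=2^{1/(1-\alpha)}$. While $\zeta_n\leq2Z$ we have $\zeta_{n+1}=T(\zeta_n)+O(\delta)$. Now $T(\zeta)\leq\zeta-2$ on $[\zeta_*,2Z]$, and $\max_{[0,\zeta_*]}T<\zeta_*$. So for small $\delta_0$ the sequence never exceeds $2Z$, and eventually $\zeta_n\leq\zeta_*-a$ with $a=a(\alpha)>0$.

From then on $\zeta_{n+1}=b_n\zeta_n^\alpha(2c_n-\zeta_n^{1-\alpha})\geq a'\zeta_n^\alpha$ with $a'=a'(\alpha)>0$, whence $\liminf_n\zeta_n^{1-\alpha}\geq a'$. The sequence thus ends up in a compact subset of $(0,+\infty)$ that depends only on $\alpha$. Finally,
\[|T(\zeta)-1|\leq\Big|2\,\frac{\zeta^\alpha-1}{\zeta-1}-1\Big|\,|\zeta-1|.\]
The quotient extends continuously to $(0,+\infty)$ with values in $(0,1)$. On our compact set the first factor is therefore bounded by a constant less than $1$, and the claim follows.
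\end{proof}

We now fix $\eta$ so that $11Z\eta\leq1$ and $3\eta^{1-\alpha}\leq\min\big(\delta_0,\frac1{8C_0},\frac18\big)$.

In the next two lemmas, $M$ is large, the step sizes are regular with $\sum_i\eps_i^p=+\infty$, and $\{(x_i,z_i)\}_i$ is a gradient sequence that avoids $\mathcal N$. The meaning of ``large $i$'' may depend on $M$ and on the sequence. We write
\[z_i=(\xi_{1,i},\xi_{2,i},\xi_{3,i}),\qquad r_i=\eps_i^{1/(1-\alpha)},\qquad\zeta_{j,i}=\frac{|\xi_{j,i}|}{\eta_jr_i}>0.\]

\begin{lem}\label{lem:clock}
For large $i$ we have $d(z_{i+1})\equiv d(z_i)+1\pmod 8$, as well as $\zeta_{j,i}\in[\frac34,\frac54]$ for all $j$, and $\zeta_{1,i}=1+O(M^{-3})$.
\end{lem}

\begin{proof}
With $\tilde\kappa_j$ evaluated at $(x_i,z_i)$, the iteration reads
\begin{equation}\label{eq:xi}
\xi_{j,i+1}=\big(1-\eps_i-2\tilde\kappa_j\zeta_{j,i}^{\alpha-1}\big)\,\xi_{j,i}.
\end{equation}
We show by induction on $j$ that, for large $i$, we have $\zeta_{j,i}\in[\frac34,\frac54]$ and $\xi_j$ changes sign exactly at the steps where $j$ is active. Assume this for all indices less than $j$. Then $j$ is eventually active once every $2^{j-1}$ steps.

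First, $\zeta_{j,i}\leq Z$ infinitely often. Suppose not. Then $0\leq\tilde\kappa_j\leq\frac72$ for large $i$. For $j=1$ this follows from $1\leq\kappa_1\leq3$. For $j>1$ we have $\zeta_{j,i}/\zeta_{1,i}\geq\frac45Z>e$, so $\tilde\kappa_j=\kappa_j$ by \eqref{eq:tilde}. Since $\zeta_{j,i}^{\alpha-1}\leq\frac18$, \eqref{eq:xi} gives $|\xi_{j,i+1}|\leq(1-\eps_i)|\xi_{j,i}|$. With $t_i=\sum_{n<i}\eps_n$, it follows that $|\xi_{j,i}|e^{t_i}$ is bounded, and hence so is $r_ie^{t_i}$. But $\eps_i^p=\eps_ir_i^{2\alpha}$ and $\sum_i\eps_ie^{-2\alpha t_i}<+\infty$, which contradicts $\sum_i\eps_i^p=+\infty$.

Next consider a late step at which $j$ is not active. By \eqref{eq:kappa} and \eqref{eq:tilde}, $\tilde\kappa_j=O(M^{-3})$, and $\tilde\kappa_j=0$ unless $\zeta_{j,i}>\zeta_{1,i}/e>\frac14$. Since $r_{i+1}/r_i\to1$, such a step preserves the sign of $\xi_j$ and multiplies $\zeta_j$ by $1+O(M^{-3})$.

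At a late step at which $j$ is active and $\zeta_{j,i}\leq2Z$, the choice of $\eta$ gives $4|\xi_{j,i}|\leq|\xi_{l,i}|$ for $l<j$. Hence $|\tilde\kappa_j-1|\leq2\eta^{1-\alpha}+O(M^{-3})$.

Start from a late time at which $\zeta_{j,i}\leq Z$. By the last two paragraphs and \eqref{eq:xi}, the values of $\zeta_j$ at the subsequent active times satisfy the hypotheses of Lemma \ref{lem:scalar} with $\delta=3\eta^{1-\alpha}$. As $C_0\delta\leq\frac18$, we get $\zeta_{j,i}\in[\frac34,\frac54]$ for all large $i$. At active steps $2\tilde\kappa_j\zeta_{j,i}^{\alpha-1}\geq\frac74\cdot\frac45>1$, so the sign changes. This completes the induction.

The sign rule just proved is binary addition of $1$ to $d(z_i)$. Moreover $16|\xi_{3,i}|\leq4|\xi_{2,i}|\leq|\xi_{1,i}|$ for large $i$, so $\kappa_1=1$. We can therefore apply Lemma \ref{lem:scalar} to $\zeta_{1,i}$ again, now with $\delta\asymp M^{-3}$.
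\end{proof}

Let $k(i)=\lfloor\log_\theta r_i+\frac12\rfloor$. This sequence is nondecreasing and tends to infinity.

\begin{lem}\label{lem:drift}
If $i$ is large and $d(z_i)=0$, then $P_{k(i)}(x_{i+8})-P_{k(i)}(x_i)\gtrsim\mu\eps_i^p$.
\end{lem}

\begin{proof}
Write $k=k(i)$, $\ell=\ell_k$, $\eps=\eps_i\asymp\ell^{1-\alpha}$, and $x=x_i$. By Proposition \ref{prop:f}\ref{f:trap}, $x$ lies in the compact set $\{h\leq1\}\subset\Omega$. Put
\[G=\|\nabla P_k(x)\|/\ell^\alpha\gtrsim1.\]
Let $k^*=k\pm1$ be such that $\log_\theta r_i$ lies between $k$ and $k^*$, and set $\omega_n=\omega(\log_\theta r_i-n)$, so that $\omega_k=1$.

By Lemma \ref{lem:clock}, during the eight steps the last two factors of each $\chi_n$ equal $1$, and $\log_\theta|\xi_1|=\log_\theta r_i+O(M^{-3})$. Only the terms $n\in\{k,k^*\}$ of $H$ can therefore occur, the even one in the first four steps and the odd one in the last four. For these $n$,
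\begin{equation}\label{eq:frozen}
\eps_{i+d}\,\chi_n(z_{i+d})=\eps\big(\omega_n+O(M^{-3})\big),\qquad0\leq d\leq7.
\end{equation}

\emph{The effect of the wave.} Fix $n\in\{k,k^*\}$ and let $X_d=-\eps\omega_n\nabla W_{n,d}$. Then $X_{d+2}=-X_d$, and \eqref{eq:W} gives $\|D^qX_d\|\lesssim M^{q-2}\ell^{1-q}$ for $q=0,1,2$. By Taylor's formula, applying the maps $\mathrm{id}+X_d$ in the order $d=0,1,2,3$ sends a point $y$ to
\[y+\sum_{0\leq d'<d\leq3}DX_d(y)X_{d'}(y)+O(M^{-4}\ell).\]
With $b=\eps\omega_nM^{-3}\ell_n^{1+\alpha}a_n$, the estimates \eqref{eq:phi} give
\begin{align*}
X_d&=b\sin(\phi_n-\pi d/2)\,\nabla\phi_n+O(M^{-3}\ell),\\
DX_d&=b\cos(\phi_n-\pi d/2)\,\nabla\phi_n\otimes\nabla\phi_n+O(M^{-2}).
\end{align*}
For every $\phi$,
\[\sum_{0\leq d'<d\leq3}\cos\Big(\phi-\frac{\pi d}2\Big)\sin\Big(\phi-\frac{\pi d'}2\Big)=\sin^2\phi-\cos\phi\,(\sin\phi-\cos\phi)+\sin\phi\cos\phi=1.\]
So the four maps send $y$ to $y+Y_n(y)+O(M^{-4}\ell)$, where
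\[Y_n=b^2\|\nabla\phi_n\|^2\nabla\phi_n.\]
The field $Y_n$ is a nonnegative multiple of $\nabla P_n$, with $\|Y_n\|\lesssim M^{-3}\ell$ and $\|DY_n\|\lesssim M^{-3}$. If $G\leq4R$, then $a_k(x)=1$ and $\|Y_k(x)\|\gtrsim M^{-3}\ell$.

\emph{The actual steps.} By \eqref{eq:cone}, $\eps\|\nabla h(x)\|\lesssim G\ell$. Using the H\"older continuity of $\nabla h$ and $G^\alpha\lesssim G$, we obtain by induction on $d\leq8$ that
\[\|x_{i+d}-x\|\lesssim M^{-2}G\ell\qquad\text{and}\qquad\eps\|\nabla h(x_{i+d})-\nabla h(x)\|\lesssim M^{-2\alpha}G\ell.\]
Together with \eqref{eq:frozen}, and with the appropriate $n$ in each half, this yields
\[x_{i+d+1}=x_{i+d}+X_d(x_{i+d})-\mu\eps\nabla h(x)+O\big(M^{-5}\ell+\mu M^{-2\alpha}G\ell\big).\]
The $X_d$ have Lipschitz constants $O(M^{-1})$. Comparing with the orbit of $x$ under the eight maps $\mathrm{id}+X_d$, and using $M^{-4}=\mu M^{-1/2}$, we find that $\Delta=x_{i+8}-x$ satisfies
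\begin{equation}\label{eq:Delta}
\Delta=Y_k(x)+Y_{k^*}(x)-8\mu\eps\nabla h(x)+O\big(M^{-\alpha/2}\mu G\ell\big).
\end{equation}

\emph{The gain.} Take the component of \eqref{eq:Delta} along $\mathbf t=\mathbf t_k(x)$. By Lemma \ref{lem:h}\ref{h:next}, the first two terms contribute nonnegative amounts. If $G\geq4R$, then \eqref{eq:cone} gives $-\nabla h(x)\cdot\mathbf t\geq G\ell^\alpha/4$. If $G<4R$, then $Y_k(x)\cdot\mathbf t\gtrsim M^{1/2}\mu\ell$, while the last two terms are $O(\mu\ell)$. In both cases $\Delta\cdot\mathbf t\gtrsim\mu G\ell$ for large $M$. Also $\|\Delta\|\lesssim M^{-3}G\ell$. By Lemma \ref{lem:h}\ref{h:P},
\[P_k(x+\Delta)-P_k(x)\geq(c\mu-CM^{-6})\,G^2\ell^{1+\alpha}\gtrsim\mu\eps^p.\qedhere\]
\end{proof}

\subsection{Sharpness and conclusion}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Put $g_i=\|\nabla f(x_i)\|$. By Taylor's formula and Young's inequality,
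\[f(x_{i+1})-f(x_i)\leq-\eps_ig_i^2+C(\eps_ig_i)^{1+\alpha}\leq C'\eps_i^p.\]
So the values converge if $\sum_i\eps_i^p<+\infty$.

On bounded subsets of $\crit f$ we have $|f(x)-f(y)|\lesssim\|x-y\|^{1+\alpha}$. If $\mathcal H^{1+\alpha}(\crit f)=0$, almost every $c\in\R$ is therefore a regular value. For such $c$, every late step with $f(x_i)$ close to $c$ decreases $f$, so the level $c$ is crossed upward only finitely often. Again the values converge.

Suppose that a limit point $\bar x$ is not critical, and take a ball about $\bar x$ on which $\|\nabla f-\nabla f(\bar x)\|\leq\frac14\|\nabla f(\bar x)\|$. Since $\sum_i\eps_i=+\infty$, each late visit close to $\bar x$ is followed by an exit from the ball, during which $f$ drops by at least a fixed amount. This contradicts the convergence of the values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Item \ref{m:crit} follows from Lemma \ref{lem:h}\ref{h:basic} and Proposition \ref{prop:f}. The minimum is attained on $K$ because $f<0$ there, while $f(0)>0$.

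In item \ref{m:conv}, the accumulation set is connected because the sequence is bounded and its increments tend to zero. By Proposition \ref{prop:sharp} it lies in the totally disconnected set $\crit f$, so it is a point.

In item \ref{m:div}, Lemma \ref{lem:clock} gives $z_i\to0$, so $x_{i+1}=x_i-\mu\eps_i(\nabla h(x_i)+o(1))$. The late indices with $d(z_i)=0$ form an arithmetic progression of difference $8$, and the sum of $\eps_i^p$ over them diverges because the steps are nonincreasing. By Lemma \ref{lem:drift} and Proposition \ref{prop:f}\ref{f:trap}, Lemma \ref{lem:around} applies with the step sizes $\mu\eps_i$. The accumulation set is thus $\Gamma$.

For item \ref{m:ae} we use a familiar argument (compare \cite{BiHS}). For $\eps>0$, consider the set of points near which $f$ is smooth and at which $1/\eps$ is an eigenvalue of $D^2f$. Each point belongs to at most five of these sets, so the set $\mathcal E$ of those $\eps$ for which the measure is positive is countable. For $\eps\notin\mathcal E$, the map $\mathrm{id}-\eps\nabla f$ is a local diffeomorphism on an open set of full measure, so preimages of null sets under it are null. Hence the initial points whose sequence meets $\mathcal N$ form a null set.

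Finally, multiplying $f$ by $c>0$ preserves items \ref{m:crit}--\ref{m:div} and replaces $\mathcal E$ by $\mathcal E/c$. This misses a given countable set for all but countably many $c$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:h}}\label{sec:app}

Identify $\R^2\setminus\{0\}$ with the cylinder $(\R/2\pi\Z)\times\R$ through $(t,u)\mapsto e^u(\cos t,\sin t)$, so that $\Omega=\{|u|<2\}$. All estimates below are made on $\{|u|\leq3\}$. The identification is conformal and this region is compact, so we may compute in the flat metric of the cylinder.

\paragraph{Straightening a Cantor set.}
Let $\D$ be the closed unit disc about $(0,0)$ in the cylinder. Since $1+\alpha<2$, for large $N$ its interior contains $N$ disjoint closed discs of radius $\rho=N^{-1/(1+\alpha)}$. It also contains $N$ disjoint closed discs of radius $\lambda=1/(2N)$ centered on the axis $\{u=0\}$. Let $S_1,\dots,S_N$ and $T_1,\dots,T_N$ be the homotheties of positive ratio that map $\D$ onto the discs of the first and second family. For a word $w$, let $S_w$ and $T_w$ be the corresponding compositions.

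The attractors $K$ of the $S_l$ and $F$ of the $T_l$ are Cantor sets, and $F$ lies on the axis. We have $\mathcal H^{1+\alpha}(K)<+\infty$ because $N\rho^{1+\alpha}=1$. Define exponents by
\[\lambda^\sigma=1/N,\qquad\lambda^\gamma=\rho,\qquad\beta=\sigma-\gamma,\]
so that $\sigma=(1+\alpha)\gamma<1$ and $\beta=\alpha\gamma$.

There is a smooth isotopy $\Lambda_s$, $0\leq s\leq1$, supported in the interior of $\D$, with $\Lambda_0=\mathrm{id}$ and $\Lambda_1=T_l\circ S_l^{-1}$ near each $S_l(\D)$. To obtain it, shrink the discs, move their centers without collisions, expand them again, and extend the velocity field of this motion by cutoff functions.

We may also assume that the components $\Lambda^t,\Lambda^u$ of $\Lambda_1$ satisfy
\begin{equation}\label{eq:orth}
\nabla\Lambda^t\cdot\nabla\Lambda^u=0\quad\text{on }\{\Lambda^u=0\}.
\end{equation}
Indeed, let $b(t)$ be the value of $-\nabla\Lambda^t\cdot\nabla\Lambda^u/\|\nabla\Lambda^u\|^2$ at $\Lambda_1^{-1}(t,0)$. Follow $\Lambda_s$ by the shear $(t,u)\mapsto(t+s\,b(t)\,u\,\omega(u/\delta),u)$, where $\omega$ is the cutoff of Section \ref{sec:five}. For small $\delta$ this shear is a diffeomorphism supported in the interior of $\D$ and away from the discs $T_l(\D)$.

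Let $s\in[0,+\infty]$, and let $x$ be a point, with $x\notin K$ if $s=+\infty$. Let $w$ be the longest word of length $j\leq s$ with $x\in S_w(\D)$, taking the empty word if $x\notin\D$. Put
\[\Theta_s(x)=T_w\circ\Lambda_{\min(s-j,1)}\circ S_w^{-1}(x).\]
The same formula is valid in a neighborhood of $x$. For finite $s$ the maps $\Theta_s$ are smooth diffeomorphisms, continuous and piecewise smooth in $s$. The map $\Theta_\infty$ extends to a homeomorphism that takes each $S_w(\D)$ onto $T_w(\D)$ and $K$ onto $F$. We define $\Gamma=\Theta_\infty^{-1}(\{u=0\})$.

Write
\[\tau=\lambda^s,\qquad(t,u)=\Theta_s(x),\qquad r=\tau+|u|+\dist(t,F).\]
Call $x$ \emph{deep} if $s$ is finite and $j=\lfloor s\rfloor$. In that case $r\asymp\tau\asymp\lambda^j$. Otherwise $\Theta_{s'}=\Theta_\infty$ near $x$ for all $s'\geq s$, and $(t,u)$ lies in no disc of generation $j+1$, so $r\asymp\dist((t,u),F)\asymp\lambda^j$. In both cases $\rho^j\asymp r^\gamma$, and the formula for $\Theta_s$ gives
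\begin{equation}\label{eq:Theta}
\|D^q\Theta_s\|\lesssim r^{1-\gamma q}\quad(q\geq1),\qquad\|(D\Theta_s)^{-1}\|\lesssim r^{\gamma-1}.
\end{equation}
The right derivatives $\partial_sD^q\Theta_s$, $q=0,1$, are $O(r^{1-\gamma q})$ at deep points and vanish at the others.

\paragraph{The model functions.}
In this paragraph $t$, $u$, and $\tau\in[0,1]$ are independent variables with $r>0$. Put
\[V=|u|r^{\sigma-2}\leq r^{\sigma-1},\qquad E=\tau^\beta r^{\gamma-1}\leq r^{\sigma-1}.\]
Let $\nu$ be the measure on $F$ that gives mass $2\pi N^{-j}$ to each piece of generation $j$, lifted periodically to $\R$. An interval of bounded length $a$ has mass $\lesssim a^\sigma$, and mass $\asymp a^\sigma$ if it is centered on $F$. Summing over dyadic scales gives, for each fixed $b>1$,
\begin{equation}\label{eq:int}
\int\big(|t-t'|+|u|+\tau\big)^{-b}\,d\nu(t')\asymp r^{\sigma-b}.
\end{equation}

The walls of the valley will be given by
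\[U_\tau(t,u)=\int\frac{u^2}{(t-t')^2+u^2+\tau^2}\,d\nu(t'),\]
with $U_0=0$ on $F$. We have
\begin{equation}\label{eq:U}
\begin{gathered}
\sgn(u)\,\partial_uU_\tau\asymp V,\qquad|\partial_tU_\tau|\lesssim V|u|/r,\qquad\|D^qU_\tau\|\lesssim r^{\sigma-q}\quad(q\geq0),\\
|\tau\partial_\tau U_\tau|\lesssim\tau^\sigma,\qquad\|\tau\partial_\tau\nabla U_\tau\|\lesssim\tau^2r^{\sigma-3}\leq E.
\end{gathered}
\end{equation}
The upper bounds follow from \eqref{eq:int} by differentiating under the integral. For the lower bound, write
\[\partial_uU_\tau=2u\int\frac{(t-t')^2+\tau^2}{((t-t')^2+u^2+\tau^2)^2}\,d\nu(t'),\]
and note that $\{t':cr\leq|t-t'|\leq2r\}$ has mass $\gtrsim r^\sigma$ for a small constant $c$.

The floor of the valley will come from the Cantor staircase $\Sigma_0$, a primitive of $\nu$. The function $\Sigma_0-t$ is periodic and $\sigma$-H\"older. For $\tau>0$ let
\[\Sigma_\tau=t+J_\tau*(\Sigma_0-t),\qquad J_\tau(v)=c_\beta\,\tau^\beta(v^2+\tau^2)^{-(1+\beta)/2},\]
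where $c_\beta$ makes $\int J_\tau=1$. The functions $\Sigma_\tau-t$ are uniformly $\sigma$-H\"older, and $\Sigma_\tau'=J_\tau*\nu$. With $r_0(t)=\tau+\dist(t,F)$,
\begin{equation}\label{eq:Sigma}
\Sigma_\tau'\asymp\tau^\beta r_0^{\gamma-1},\qquad|\Sigma_\tau^{(q)}|\lesssim\tau^\beta r_0^{\gamma-q}\quad(q\geq1),\qquad|\tau\partial_\tau\Sigma_\tau'|\leq\Sigma_\tau',\qquad|\tau\partial_\tau\Sigma_\tau|\lesssim\tau^\beta.
\end{equation}
The first two bounds follow from \eqref{eq:int}, and they also hold for $\tau=0$ off $F$. The third follows from $|\tau\partial_\tau J_\tau|\leq J_\tau$. For the fourth, $\tau\partial_\tau J_\tau$ has mean zero, so the quantity is at most a constant times $\tau^\beta\int\min(|v|^\sigma,1)|v|^{-1-\beta}dv$. This integral is finite because $0<\beta<\sigma$.

Let $\psi$ be a smooth even probability density supported in $[-\frac12,\frac12]$, and put
\[B_\tau(t,u)=\int\Sigma_\tau(t+uv)\,\psi(v)\,dv.\]
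This function is smooth where $r>0$, and
\begin{equation}\label{eq:B}
\begin{gathered}
E\lesssim\partial_tB_\tau\lesssim E+V,\qquad|\partial_uB_\tau|\lesssim V,\qquad\|D^qB_\tau\|\lesssim r^{\sigma-q}\quad(q\geq1),\\
|\tau\partial_\tau B_\tau|\lesssim\tau^\beta,\qquad\|\tau\partial_\tau\nabla B_\tau\|\lesssim\partial_tB_\tau.
\end{gathered}
\end{equation}
The second line is immediate from \eqref{eq:Sigma}, and so is the lower bound, since $r_0(t+uv)\leq r$. For the other bounds there are two cases.

If $|u|\leq r_0(t)$, then $r_0(t+uv)\asymp r$, so \eqref{eq:Sigma} gives $\|D^qB_\tau\|\lesssim Er^{1-q}$. As $B_\tau$ is even in $u$, it follows that $|\partial_uB_\tau|\lesssim|u|r^{\sigma-2}=V$.

If $|u|>r_0(t)$, then $|u|\asymp r$ and $V\asymp r^{\sigma-1}$. Here we put the derivatives on the kernel $|u|^{-1}\psi(\cdot/|u|)$. The H\"older bound on $\Sigma_\tau$ then gives $\|D^qB_\tau\|\lesssim r^{\sigma-q}$, which contains all the required bounds.

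For a large constant $L$, define
\[g=B_0-t+LU_0,\qquad Q_\tau=B_\tau+t-LU_\tau.\]
Both $g$ and $Q_\tau-2t$ are periodic in $t$. By \eqref{eq:U} and \eqref{eq:B}, with constants independent of $L$,
\[\sgn(u)\,\partial_ug\gtrsim LV,\qquad-\partial_tg\geq1-CLV,\qquad|\partial_uQ_\tau|\gtrsim LV,\qquad\partial_tQ_\tau\geq cE-CLV,\]
where $\tau=0$ in the estimates for $g$. Therefore
\begin{equation}\label{eq:lower}
\nabla g\neq0\text{ off }F,\qquad\|\nabla Q_\tau\|\gtrsim E+LV.
\end{equation}

\paragraph{The choice of $L$.}
On $\{|u|\leq3\}$, and for finite $s$, put
\[h=g\circ\Theta_\infty,\qquad U=U_0\circ\Theta_\infty,\qquad\tilde P_s=Q_{\lambda^s}\circ\Theta_s.\]
The functions $\tilde P_s$ are angular. We impose three requirements on $L$; in this paragraph the constants remain independent of $L$.

At a point that is not deep, the values of $r$ for all parameters between $0$ and $\tau$ are comparable. Integrating the last bound of \eqref{eq:U} gives $\|\nabla U_\tau-\nabla U_0\|\lesssim E$, and hence $\|\nabla g+\nabla Q_\tau\|\lesssim V+LE$. By \eqref{eq:Theta}, \eqref{eq:lower}, and $r^{1-\gamma}E=\tau^\beta$,
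\begin{equation}\label{eq:conemodel}
\|\nabla h+\nabla\tilde P_s\|\leq\frac CL\|\nabla\tilde P_s\|+CL\tau^\beta.
\end{equation}
We require $C/L\leq\frac12$.

Next take $s=+\infty$ and $x\notin\Gamma$, so that $V>0$. We have $\nabla h\cdot\nabla U=r^{2-2\gamma}\,\nabla g\cdot A\nabla U_0$, where the matrix $A=r^{2\gamma-2}D\Theta_\infty D\Theta_\infty^{\mathsf T}$ has eigenvalues $\asymp1$. By \eqref{eq:orth} and rescaling, its off-diagonal entry is $O(|u|/r)$. Since $|u|/r=Vr^{1-\sigma}\lesssim V$, \eqref{eq:U} and \eqref{eq:B} give
\[|\nabla t\cdot A\nabla U_0|\lesssim V^2,\qquad|\nabla B_0\cdot A\nabla U_0|\lesssim V^2,\qquad\nabla U_0\cdot A\nabla U_0\gtrsim V^2.\]
So $\nabla h\cdot\nabla U>0$ off $\Gamma$ for large $L$, which is our second requirement.

Finally, on the axis $g=\Sigma_0-t$ is nonconstant and independent of $L$, while $g\geq cL-C$ for $2\leq|u|\leq3$, where $\Theta_\infty$ is the identity. Taking $L$ large and subtracting a constant from $h$, we get $h<0$ on $\Gamma$ and $h>1$ for $2\leq|u|\leq3$. We now fix $L$.

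\paragraph{Conclusion.}
For $s=+\infty$ we have $\dist(x,K)\asymp r^\gamma$. The chain rule, with \eqref{eq:Theta}, \eqref{eq:U}, and \eqref{eq:B}, gives
\[\|D^qh\|\lesssim r^{\sigma-\gamma q}\asymp\dist(x,K)^{1+\alpha-q}\qquad(q\geq1).\]
If $w$ has length $j$, the oscillation of $h$ on $S_w(\D)$ is that of $g$ on $T_w(\D)$, which is $O(\lambda^{\sigma j})=O(\rho^{(1+\alpha)j})$. Given $x'\in K$ and $x\in\D\setminus\{x'\}$, the longest $w$ with $x,x'\in S_w(\D)$ satisfies $\|x-x'\|\gtrsim\rho^j$. Thus $h$ is differentiable with zero gradient on $K$, and it is $C^{1,\alpha}$ by \eqref{eq:holder}. The same argument applies to $U$, which completes item \ref{h:U}. By \eqref{eq:lower}, $h$ has no other critical point in $\{|u|\leq3\}$.

To extend $h$, let $\chi$ be a smooth nondecreasing function of $|u|$, equal to $0$ for $|u|\leq2$ and to $1$ for $|u|\geq3$. Let $\varphi=C+\sgn(u)e^{2u}$, with $C$ so large that $\varphi\geq h$ for $2\leq|u|\leq3$. Replace $h$ by $(1-\chi)h+\chi\varphi$. The new function is unchanged on $\Omega$ and satisfies $\sgn(u)\,\partial_uh>0$ for $|u|\geq2$. It equals $C-\|x\|^2$ near the origin, to which it extends smoothly, and $C+\|x\|^2$ near infinity. This proves item \ref{h:basic}.

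It remains to treat $\tilde P_s$. Put $\ell=\rho^s=\tau^\gamma$, so that $\ell^\alpha=\tau^\beta$. By \eqref{eq:Theta}, \eqref{eq:lower}, and the chain rule,
\[\|\nabla\tilde P_s\|\gtrsim r^{1-\gamma}E=\ell^\alpha,\qquad\|D^q\tilde P_s\|\lesssim r^{\sigma-\gamma q}\quad(q\geq1).\]
For $q\geq2$ the last exponent is negative and $r\geq\tau$, so $\|D^q\tilde P_s\|\lesssim\ell^{1+\alpha-q}$. At deep points both $\nabla h$ and $\nabla\tilde P_s$ are $O(\ell^\alpha)$, and at the other points we have \eqref{eq:conemodel}. These are the estimates of items \ref{h:P} and \ref{h:cone}.

We also have
\begin{equation}\label{eq:ds}
|\partial_s\tilde P_s|\lesssim\ell^\alpha,\qquad\|\partial_s\nabla\tilde P_s\|\lesssim\|\nabla\tilde P_s\|.
\end{equation}
Indeed, $|\tau\partial_\tau Q_\tau|\lesssim\tau^\beta$ and $\|\tau\partial_\tau\nabla Q_\tau\|\lesssim E+V\lesssim\|\nabla Q_\tau\|$, which handles the terms in which $\partial_s$ falls on the parameter $\tau$. The terms in which it falls on $\Theta_s$ occur only at deep points. There they are $O(\tau^\sigma)$ in the first estimate and $O(\tau^\beta)$ in the second.

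By \eqref{eq:ds}, the direction of $\nabla\tilde P_s$ turns at a uniformly bounded rate as $s$ varies. Choose $s_0>0$ so small that it turns by at most $\pi/2$ on intervals of length $s_0$. Then $P_k=\tilde P_{ks_0}$ and $\theta=\rho^{s_0}$ satisfy items \ref{h:P}--\ref{h:next}. \qed

\end{document}
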